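\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Pay}{\mathcal{P}_n}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Prediction with Many Experts: the Range of Validity of the PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
Drenska and Kohn (J Nonlinear Sci 2020) proved that, for a fixed number of experts, the value of the game of prediction with expert advice converges to the solution of a nonlinear PDE as the step size $\varepsilon$ tends to zero. We determine the error, up to logarithmic factors, as a function of both $\varepsilon$ and the number $n$ of experts. In the worst case over their class of payoffs it is $\min\{1,\varepsilon\sqrt n\}$, for a finite horizon and for geometric stopping alike. Thus the PDE describes the game when there are somewhat more rounds than experts, and it can fail when there are fewer. Convexity and symmetry together remove this obstruction. In particular, for the classical regret the error is at most $C\varepsilon^{1/4}(\log n)^{5/2}$, with $C$ an absolute constant.

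\section{Introduction}

In prediction with expert advice a player follows one of $n$ experts in each round, while an adversarial market decides which experts gain. At the end the player pays $\varphi(x)$, where $x_i$ is her regret with respect to expert $i$. The classical payoff is $\varphi(x)=\max_ix_i$. The main theorem of Drenska and Kohn \cite{DK} concerns games with steps of size $\varepsilon$ and about $\varepsilon^{-2}$ rounds. It says that for fixed $n$ the value converges to the viscosity solution of a degenerate Bellman equation. It gives no rate, and it does not say how long the game must be, compared with $n$, before the PDE becomes accurate. Since regret grows only like $\sqrt{\log n}$, one might guess that a power of $\log n$ rounds is always enough.

We show that this guess is false in general and true for the classical payoff. Our main result, Theorem \ref{main}, bounds the error for every payoff of \cite{DK}, at every state, by
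\[
C\varepsilon\min\Big\{\sqrt{n\log n\,\log(2/\varepsilon)},\ n\log^2n\Big\}.
\]
For convex payoffs and geometric stopping it also gives a bound of order $\varepsilon^2n$ up to logarithms, which is $O(\varepsilon^2)$ for fixed $n$. Theorem \ref{sym} treats payoffs that are convex and symmetric. For $\varphi=\max$ it bounds the error at every state by $C\varepsilon^{1/4}(\log n)^{5/2}$. Theorem \ref{sharp} shows that the general bound is sharp up to logarithms: for every $n$ and $\varepsilon$, some payoff of \cite{DK} has error at least $c\min\{1,\varepsilon\sqrt n\}$. All the constants are absolute.

We recall what was known. Gravin, Peres, and Sivan \cite{GPS} solved the geometric stopping game exactly for $n\le3$. For three experts and $m$ rounds, the unscaled error was bounded by $O(\log^2m)$ in \cite{ABG} and by $O(\log m)$ in \cite{KKW}. The PDEs have been solved explicitly for four experts \cite{BEZ1,BEZ2} and recently for five \cite{CD1,BEK,CD2}. For $n\ge6$, Calder and Drenska \cite{CD3} showed that no single rank-based strategy of the market is optimal everywhere. The closest work with explicit dependence on $n$ is that of Kobzar, Kohn, and Wang \cite{KKW}. They bound the value by solutions of linear heat equations, with unscaled error $O(\sqrt{n\log n}+\sqrt n\log m)$. These potentials are only sub- and supersolutions of the limiting PDE, so in general their upper and lower bounds differ at leading order. All these results concern $\varphi=\max$.

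There is also a general theory of rates for monotone schemes and for Peng's central limit theorem, built on Krylov's method of mollifying supersolutions \cite{K1}. For degenerate equations with Lipschitz data it gives the order $\varepsilon^{1/3}$, or $\varepsilon^{1/2}$ when third moments vanish \cite{K2,HL,BJKL}. Song \cite{Song} recently obtained $\varepsilon\log(1/\varepsilon)$ in one dimension. Our proofs start from Krylov's method. Our conclusions resemble what is known for sums of independent vectors, where the Wasserstein error grows like a power of the dimension \cite{Zhai} but the error for the maximum grows only like a power of its logarithm \cite{CCK}.

Section \ref{NF} formulates the games, and Section \ref{Heur} explains informally where $\sqrt n$ comes from. Section \ref{Val} collects properties of the value functions. Section \ref{Rate} proves the main result, Section \ref{Sym} treats convex symmetric payoffs, and Section \ref{Ex} constructs the examples.

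\section{Notation and Formulation}\label{NF}

\subsection{Notation}

Throughout, $n\ge2$ and $\kappa=\sqrt{2\log(2n)}$. The letters $C,c$ and the symbol $O(\cdot)$ stand for positive absolute constants and bounds. We write $\|x\|=\max_i|x_i|$, while $|x|_1$ and $|x|_2$ are the $\ell^1$ and Euclidean norms. We put $\vec1=(1,\dots,1)$, $\partial_v=v\cdot\nabla$, and
\[
\Delta_zf(x)=f(x+z)+f(x-z)-2f(x).
\]
For a positive integer $l$ we have
\begin{equation}\label{tent}
\Delta_{lz}f(x)=\sum_{|i|<l}(l-|i|)\,\Delta_zf(x+iz),
\end{equation}
and the weights add up to $l^2$.

Let $\Pay$ be the class of functions on $\RR^n$ that are nondecreasing in each variable and have the translation property $\varphi(x+s\vec1)=\varphi(x)+s$. They are $1$-Lipschitz for $\|\cdot\|$. The payoffs of \cite{DK} are the symmetric members of $\Pay$. We assume symmetry only where we say so.

\subsection{The Two Games and Their PDEs}

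In one round the player draws an expert $i$ and the market independently draws $v\in\{0,1\}^n$. Put
\[
Sf(x)=\min_{player}\max_{market}\E f(x+v-v_i\vec1).
\]
The finite horizon game with $m\ge1$ rounds has value $W_m=S^m\varphi$. The geometric stopping game with stopping probability $\delta\in(0,1)$ has value $U$, the unique solution of $U=\delta\varphi+(1-\delta)SU$ with $U-\varphi$ bounded. Let $w$ and $u_\lambda$, $\lambda>0$, be the viscosity solutions with at most linear growth of
\begin{align}
w_t&=\tfrac12\max_{v\in\{0,1\}^n}\partial_v^2w,\qquad w(0,\cdot)=\varphi,\label{par}\\
\lambda(u_\lambda-\varphi)&=\tfrac12\max_{v\in\{0,1\}^n}\partial_v^2u_\lambda .\label{ell}
\end{align}
Here $t$ is the time remaining. To treat the games together, we define the \emph{horizon} $H$ and the \emph{error} $\Err$ by
\[
H=m,\quad\Err=w(m,\cdot)-W_m\qquad\text{or}\qquad H=1/\delta,\quad\Err=u_\delta-U .
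\]

\subsection{The Scaled Games}\label{scaled}

The map $\varphi\mapsto\varepsilon^{-1}\varphi(\varepsilon\,\cdot)$ is a bijection of $\Pay$ that preserves convexity and symmetry and fixes $\max$. It turns the scaled games of \cite{DK}, and their PDEs, into those above. The horizon is $H=(T-t)/\varepsilon^2$ for the game played from time $t$ to time $T$, and $H=\varepsilon^{-2}$ for geometric stopping. The error of the scaled game at $\varepsilon x$ is $\varepsilon\Err(x)$. We therefore work in unscaled variables.

\subsection{Balanced Strategies}

A \emph{step} is a random vector $\xi=v-q\vec1$, where $v\in\{0,1\}^n$ is random and $\E v_i=q$ for all $i$. Thus $\E\xi=0$ and $\|\xi\|\le1$. The operator $S$ maps $\Pay$ to itself, and by \cite[Lemma 1]{DK} we have $Sf(x)=\max_\xi\E f(x+\xi)$ for $f\in\Pay$. A fair choice between $v$ and $\vec1-v$ shows that
\begin{equation}\label{fair}
Sf\ge f+\tfrac12\Delta_vf\qquad\text{for all }v\in\{0,1\}^n .
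\end{equation}
A \emph{play} is a process $Y_j=\xi_1+\dots+\xi_j$, adapted to some filtration, whose increments are steps conditionally on the past. Dynamic programming gives
\begin{equation}\label{drep}
W_m(x)=\max_Y\E\varphi(x+Y_m),\qquad U(x)=\max_Y\sum_{j\ge0}\delta(1-\delta)^j\E\varphi(x+Y_j).
\end{equation}
In particular $\varphi\le W_j\le W_{j+1}\le W_j+1$.

\section{Heuristic Discussion}\label{Heur}

Nothing in this section is used in the proofs. To compare a game with its PDE, one smooths the value until second differences along each $v$ look like second derivatives. A typical $v$ has Euclidean length of order $\sqrt n$, so the smoothing must displace each coordinate by about $\sqrt n$. Theorem \ref{main} says that this is essentially the only cost.

The cost is real. In continuous time the market can spread a unit of variance over $cn$ nearly orthogonal directions, moving a little along each. The resulting displacement has roughly Gaussian coordinates. A discrete move has only two distinct coordinates, so it cannot imitate this, and a suitable payoff detects the difference.

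For a symmetric payoff, however, experts with nearly equal regrets are nearly interchangeable. We can sort them into groups and smooth mainly in the directions that move whole groups. The number of groups then takes the place of $n$.

\section{Properties of the Value Functions}\label{Val}

\subsection{Review of Known Results about the PDEs}

Let $B$ be a scalar Brownian motion. A \emph{controlled process} is $X_t=\int_0^tv_s\,dB_s$, with $v_s\in\{0,1\}^n$ progressively measurable. The standard control representation \cite{FS} reads
\begin{equation}\label{crep}
w(t,x)=\sup_X\E\varphi(x+X_t),\qquad u_\lambda(x)=\sup_X\E\int_0^\infty\lambda e^{-\lambda t}\varphi(x+X_t)\,dt .
\end{equation}
By \eqref{drep} and \eqref{crep}, all four value functions belong to $\Pay$ and inherit convexity and symmetry from $\varphi$. The dynamic programming principle with a constant control gives, in the sense of distributions,
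\begin{equation}\label{super}
w_t\ge\tfrac12\partial_v^2w,\qquad\lambda(u_\lambda-\varphi)\ge\tfrac12\partial_v^2u_\lambda\qquad(v\in\{0,1\}^n).
\end{equation}
The coordinates of $X$ and $Y$ are subgaussian, so
\begin{equation}\label{mom}
(\E\|Y_j\|^3)^{1/3}\le C\kappa\sqrt j,\qquad(\E\|X_t-X_s\|^3)^{1/3}\le C\kappa\sqrt{|t-s|}.
\end{equation}
Hence $W_m$, $w(m,\cdot)$, $U$, and $u_\delta$ lie between $\varphi$ and $\varphi+C\kappa\sqrt H$, and
\begin{equation}\label{trivial}
|\Err|\le C\kappa\sqrt H .
\end{equation}
Since $v=0$ is allowed, $w$ is nondecreasing in $t$. Brownian scaling in \eqref{crep} gives
\begin{equation}\label{time}
|w(t,x)-w(s,x)|\le C\kappa|\sqrt t-\sqrt s|,\qquad|u_\lambda-u_\delta|\le C\kappa|\lambda^{-1/2}-\delta^{-1/2}| .
\end{equation}

Let $\tau$ be the exit time of $B$ from $(-1,1)$. It has mean $1$ and variance $2/3$, and
\[
\E e^{-a\tau}=1/\gamma(a)\quad\text{for }a>-\pi^2/8,\qquad\text{where }\gamma(a)=\cosh\sqrt{2a}.
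\]
We write $\Theta_j$ for the partial sums of independent copies of $\tau$.

By \eqref{trivial}, when proving upper bounds on $|\Err|$ we may assume that $H$ exceeds any given absolute constant. We do so until the end of Section \ref{Sym}. In the geometric case we define $\lambda$ by $1/\gamma(\lambda)=1-\delta$. Then $\lambda=\delta+O(\delta^2)$, so
\begin{equation}\label{lam}
|u_\lambda-u_\delta|\le C\kappa\sqrt\delta .
\end{equation}

\subsection{Convex Payoffs}

\begin{lemma}\label{convex}
Let $\varphi\in\Pay$ be convex. Then $W_{j+1}-W_j\le C\kappa/\sqrt{j+1}$. For every random vector $Z$ with mean zero,
\[
0\le\E W_j(x+Z)-W_j(x)\le\frac{C\kappa}{\sqrt{j+1}}\,(1+\E\|Z\|^2).
\]
The last estimate also holds for $U$, with $\sqrt\delta$ in place of $1/\sqrt{j+1}$.
\end{lemma}

\begin{proof}
Let $Y$ be optimal for $W_{j+1}(x)$. Deleting the $i$th increment, while keeping it in the filtration, leaves a play with $j$ rounds. So $W_j(x)\ge\E\varphi(x+Y_{j+1}-\xi_i)$. Averaging over $i$ and using convexity,
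\[
W_j(x)\ge\E\varphi\Big(x+\frac j{j+1}Y_{j+1}\Big)\ge W_{j+1}(x)-\frac{\E\|Y_{j+1}\|}{j+1}.
\]
This proves the first claim. By \eqref{fair}, $\Delta_vW_j\le\Lambda:=C\kappa/\sqrt{j+1}$ for $v\in\{0,1\}^n$. The function $z\mapsto\Delta_zW_j(x)$ is convex and is unchanged by adding multiples of $\vec1$ to $z$. It is therefore at most $\Lambda$ when $\|z\|\le1/2$, and by \eqref{tent} it is at most $C\Lambda(1+\|z\|^2)$ for all $z$. Jensen's inequality, applied to $Z$ and $-Z$, gives
\[
0\le\E W_j(x+Z)-W_j(x)\le\E\Delta_ZW_j(x),
\]
and the second claim follows. For $U$ we argue in the same way, starting from
\begin{equation}\label{Udiff}
\tfrac12\Delta_vU\le SU-U=\frac\delta{1-\delta}(U-\varphi)\le C\kappa\sqrt\delta .
\end{equation}
\end{proof}

\section{The Rate of Convergence}\label{Rate}

\subsection{Embedding the Game in Continuous Time}

We first show that the game is never worth much more than the PDE predicts. A step $\xi$ is realized by moving along the random ray $|B_t|\xi$ until time $\tau$. This is a Skorokhod embedding into Walsh's Brownian motion \cite{Walsh}.

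\begin{lemma}\label{embed}
For $\varphi\in\Pay$ and all $m\ge0$ we have $W_m\le w(m,\cdot)+C\kappa$. Also $U\le u_\lambda+1$, and $U\le u_\lambda$ if $\varphi$ is convex.
\end{lemma}

\begin{proof}
Let $\xi$ be a step independent of $B$. Mollify $w$ in space and forward in time; this preserves \eqref{super} and the translation property. For the mollified function put $g(t,s)=\E w(t,x+|s|\xi)$. Since $\E\xi=0$, this is $C^2$ in $s$, even at $s=0$. The translation property gives $\partial^2_{v-q\vec1}w=\partial_v^2w$, so $g_t\ge\frac12g_{ss}$. By It\^o's formula, $g(t,0)\ge\E g(t-\tau\wedge a,B_{\tau\wedge a})$ for $0\le a\le t$. Removing the mollification and using the Lipschitz bound, we obtain
\begin{equation}\label{onestep}
w(t,x)\ge\E w(t-\tau\wedge a,\,x+\xi)-\Prob(\tau>a).
\end{equation}
The same argument for $u_\lambda$ gives
\[
u_\lambda(x)\ge(1-\delta)\E u_\lambda(x+\xi)+\E\int_0^\tau\lambda e^{-\lambda t}\varphi(x+|B_t|\xi)\,dt .
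\]
The last term is at least $\delta(\varphi(x)-1)$. Hence $\sup(U-u_\lambda)\le\delta+(1-\delta)\sup(U-u_\lambda)$, that is, $U\le u_\lambda+1$. If $\varphi$ is convex, the last term is at least $\delta\varphi(x)$, and we get $U\le u_\lambda$.

For the finite horizon, let $e_m=\max_{0\le j\le m}\sup_x(W_j(x)-w(j,x))$, which is finite and nonnegative. Let $Y$ be optimal for $W_m(x)$ and independent of $(\Theta_j)$. Give round $j$ the deadline $d_j=j+2\sqrt m$. Let $J$ be the first $j\le m$ with $\Theta_j>d_j$, and let $J=m$ if there is none. Kolmogorov's inequality gives $\Prob(J<m)\le1/6$.

For $j\le J$, apply \eqref{onestep} conditionally on the past, with $t=d_m-\Theta_{j-1}$ and $a=d_j-\Theta_{j-1}$. The error terms add up to the probability that a deadline is missed. Since $w$ is nondecreasing in time,
\[
w(d_m,x)+1\ge\E w(m-J,x+Y_J)\ge\E W_{m-J}(x+Y_J)-\frac{e_m}6=W_m(x)-\frac{e_m}6 .
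\]
The equality holds because $J$ is independent of the optimal play. By \eqref{time}, $W_m-w(m,\cdot)\le C\kappa+e_m/6$. The same bound holds for every smaller horizon, so $e_m\le C\kappa+e_m/6$.
\end{proof}

\subsection{The Mollifiers}

For the opposite inequality we express the differential operator in terms of the difference operator. The quotient of their symbols is
\begin{equation}\label{M}
M(a,\theta)=\frac{a-\theta^2/2}{1-\cosh\theta/\gamma(a)}
=\gamma(a)\,\frac{a-\theta^2/2}{\gamma(a)-\gamma(\theta^2/2)}=\sum_{i,j\ge0}M_{ij}a^i\theta^j .
\end{equation}
The function $\gamma$ is entire, with $\gamma(0)=\gamma'(0)=1$. So $M$ is analytic near the origin and even in $\theta$, and $M_{00}=1$. Fix $A\ge2$ with $|M_{ij}|\le A^{i+j}$, and put $c_0=1/(4A)$. We may assume $\lambda\le c_0$.

For integers $k\ge2$ let $L_k=\kappa\sqrt{nk}$. We also allow $k=\infty$, with $L_\infty=\kappa^4n$ and $2^{-\infty}=0$.

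\begin{lemma}\label{kernel}
There is an even smooth probability density $\psi$ on $\RR$ with $\psi(t)\le Ce^{-c\sqrt{|t|}}$ and $|\psi^{(i)}|\le c_0^i\psi$ for all $i$.

For $2\le k\le\infty$ there is an even smooth probability density $\rho$ on $\RR^n$ with $\int\|z\|^2\rho\le CL_k^2$ and the following property. For each $v\in\{0,1\}^n$ there is a set $\Omega_v=-\Omega_v$ such that, for all integers $0\le j\le k$,
\begin{equation}\label{rho}
|\partial_v^j\rho|\le c_0^j\rho\ \text{ outside }\Omega_v,\qquad
\int_{\Omega_v}\Big(1+\frac{\|z\|}{L_k}\Big)|\partial_v^j\rho|\le C2^{-k}c_0^j .
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat\chi_1,\hat\chi_2$ be nonzero, real, even, compactly supported functions of Gevrey class $3/2$. Take $\hat\chi_1$ supported in $[-\frac12,\frac12]$ and $\hat\chi_2=1$ on $[-1,1]$. Their inverse Fourier transforms satisfy $|\chi_1(t)|+|\chi_2'(t)|\le Ce^{-c|t|^{2/3}}$. The function $\psi_1=\chi_1^2*e^{-\sqrt{|\cdot|}}$ is positive, with
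\[
\psi_1(t)\le Ce^{-\sqrt{|t|}},\qquad\psi_1(t-s)\le e^{\sqrt{|s|}}\psi_1(t).
\]
Its spectrum lies in $[-1,1]$, so $\psi_1^{(i+1)}=\psi_1^{(i)}*\chi_2'$. By induction, $|\psi_1^{(i)}|\le\big(\int|\chi_2'(s)|e^{\sqrt{|s|}}ds\big)^i\psi_1$. Dilating and normalizing gives $\psi$.

For $k=\infty$ take $\rho(z)=\prod_in^{-1}\psi(z_i/n)$ and $\Omega_v=\emptyset$. The multinomial formula gives $|\partial_v^j\rho|\le(\sum_iv_ic_0/n)^j\rho\le c_0^j\rho$. The tail bound on $\psi$ gives $\int\|z\|^2\rho\le Cn^2\log^4(2n)$.

For finite $k$ take the centered Gaussian with covariance $\sigma^2I$, where $\sigma=4\sqrt{nk}/c_0$. We may assume $v\ne0$. The variable $y=z\cdot v/(\sigma|v|_2)$ is standard normal, and
\[
|\partial_v^j\rho|\le\Big(\frac{c_0}{4\sqrt k}\Big)^j|\mathrm{He}_j(y)|\,\rho .
\]
The Hermite polynomials satisfy $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$ and $\E\,\mathrm{He}_j(y)^2=j!\le k^j$. Let $\Omega_v=\{|y|>3\sqrt k\}$, a set of probability at most $2e^{-9k/2}$. The first part of \eqref{rho} is immediate. The second follows from H\"older's inequality with exponents $4,4,2$.
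\end{proof}

Write $\psi\rho$ for the density $\psi(t)\rho(z)$ on $\RR\times\RR^n$, and put
\[
Q_vV(t,x)=\tfrac12\E\big[V(t-\tau,x+v)+V(t-\tau,x-v)\big].
\]
In the next lemma the kernels $\mu,\nu$ depend on $v$, but the function $F$ does not.

\begin{lemma}\label{transfer}
Let $v\in\{0,1\}^n$, and let $\psi,\rho,\Omega_v$ be as in Lemma \ref{kernel}.
\begin{enumerate}
\item Let $V(t,x)$ be measurable, of linear growth, and $1$-Lipschitz in $x$. Then $F=(\psi\rho)*V$ satisfies
\[
F_t-\tfrac12\partial_v^2F=\mu*(V-Q_vV)+O(2^{-k}).
\]
Here $0\le\mu\le2\psi\rho$ outside $\RR\times\Omega_v$, and $\int_{\RR\times\Omega_v}|\mu|\le C2^{-k}$.
\item Let $V(x)$ be $1$-Lipschitz. Then $F=\rho*V$ satisfies
\[
\lambda F-\tfrac12\partial_v^2F=\nu*\big(V-(1-\delta)(V+\tfrac12\Delta_vV)\big)+O(2^{-k}).
\]
Here $\nu$ is even, $\int\nu=\lambda/\delta$, $0\le\nu\le2\rho$ outside $\Omega_v$, and $\int_{\Omega_v}(1+\|z\|/L_k)|\nu|\le C2^{-k}$.
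\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\mu=\sum_{i\ge0}\sum_{j\le k}M_{ij}\,\psi^{(i)}\partial_v^j\rho,\qquad
\nu=\sum_{i\ge0}\sum_{j\le k}M_{ij}\,\lambda^i\partial_v^j\rho .
\]
Their stated properties follow from \eqref{rho}, from $\sum_{i+j\ge1}4^{-i-j}=7/9$, and from $M(\lambda,0)=\lambda/\delta$.

Suppose $k$ is finite. Let $T_l$ be the Taylor polynomial of $\cosh$ through degree $l$. Clear the first denominator in \eqref{M} and keep the terms of degree at most $k$ in $\theta$. This gives the identity
\begin{equation}\label{symbol}
a-\frac{\theta^2}2=\sum_{i\ge0}\sum_{j\le k}M_{ij}a^i\theta^j\Big(1-\frac{T_{k-j}(\theta)}{\gamma(a)}\Big).
\end{equation}
For part 1, substitute $a=\partial_t$ and $\theta=\partial_v$, and apply both sides to $F$. Since $|\psi^{(i)}|\le c_0^i\psi$ and $\E e^{c_0\tau}<\infty$, all the series converge absolutely, and $1/\gamma(\partial_t)=\sum_i\E(-\tau)^i\partial_t^i/i!$ acts as $F\mapsto\E F(\cdot-\tau,\cdot)$.

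Now replace $T_{k-j}(\partial_v)$ by $1+\frac12\Delta_v$. The right side becomes $\mu*(V-Q_vV)$. By Taylor's theorem, the term $(i,j)$ changes by at most
\[
|M_{ij}|\sup|\partial_t^i\partial_v^{k+1}F|\le CA^{i+j}c_0^{i+k};
\]
here one derivative $\partial_v$ falls on $V$ and the others on the kernel. These errors add up to at most $C4^{-k}$.

Part 2 follows from \eqref{symbol} in the same way, with $a=\lambda$. When $k=\infty$, the kernel satisfies \eqref{rho} at every finite order with $\Omega_v=\emptyset$, and we let the order tend to infinity.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
Let $L=\min\{\kappa\sqrt{n\log(2H)},\ \kappa^4n\}$. In both games, for every $\varphi\in\Pay$ and $x\in\RR^n$,
\[
-C\kappa\le\Err(x)\le CL .
\]
If $\varphi$ is convex, then also
\[
|w(m,x)-W_m(x)|\le C\kappa\Big(1+\frac{L^2}{\sqrt m}\Big),\qquad
|u_\delta(x)-U(x)|\le C\kappa L^2\sqrt\delta .
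\]
\end{theorem}

\begin{proof}
The lower bounds on $\Err$ follow from Lemma \ref{embed} and \eqref{lam}. For the upper bounds take $k=\lceil2\log_2(2H)\rceil$ or $k=\infty$, whichever gives the smaller $L_k$. Then $L_k\le CL$ and $2^{-k}\le H^{-2}$.

\emph{Geometric stopping.} By \eqref{fair} and the Lipschitz bound,
\[
U-(1-\delta)(U+\tfrac12\Delta_vU)=\delta\varphi+\mathcal R,\qquad0\le\mathcal R\le2 .
\]
Let $F=\rho*U$. Lemma \ref{transfer} gives $\nu*\mathcal R\ge-C\delta^2$ and, since $\nu$ is even,
\[
\lambda(F-\varphi)-\tfrac12\partial_v^2F\ge\frac\delta2\int\Delta_z\varphi\ \nu(z)\,dz-C\delta^2 .
\]
As $|\Delta_z\varphi|\le2\|z\|$, the right side is at least $-C\delta L$ for every $v$. It\^o's formula and \eqref{crep} give $u_\lambda\le F+CL\le U+CL$.

If $\varphi$ is convex, then $\Delta_z\varphi\ge0$ and only $\Omega_v$ can contribute negatively. The right side is then at least $-C\delta^2L$, so $u_\lambda\le F+C\delta L$. Lemma \ref{convex} gives $F\le U+C\kappa L^2\sqrt\delta$. In either case \eqref{lam} finishes the proof.

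\emph{Finite horizon.} We first prove the estimate for a random number of rounds. Let $N(t)$ be the number of $j\ge1$ with $\Theta_j\le t$, so that $N(t)=0$ for $t\le0$. We use the standard renewal estimates
\begin{equation}\label{renew}
\E[N(t+s)-N(t)]\le C(1+s)\ \ (s\ge0),\qquad\E(N(m)-m)^2\le Cm,\qquad\Prob(N(m)\le m)\ge c .
\end{equation}
The last one holds because $\Prob(\Theta_{m+1}>m)$ is positive and tends to $1/2$.

Put $V(t,x)=\E W_{N(t)}(x)$ for $t\in\RR$, and condition on $\Theta_1$. If $\Theta_1\le t$, then $N(t)=1+N'(t-\Theta_1)$, where $N'$ is an independent copy of $N$. Otherwise $N(t)=N'(t-\Theta_1)=0$. Using \eqref{fair} in the first case and the Lipschitz bound in both,
\[
-\Prob(\tau>t)\le V-Q_vV\le2 .
\]
Let $F=(\psi\rho)*V$, and let $\Psi$ have density $\psi$ and be independent of $\tau$. By Lemma \ref{transfer},
\[
F_t-\tfrac12\partial_v^2F\ge-2\Prob(\tau+\Psi>t)-Cm^{-2}\qquad\text{for every }v .
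\]
The integral of the right side over $[0,m]$ is at least $-C$. So $\E F(0,x+X_m)\le F(m,x)+C$ for every controlled process $X$.

Since $V\ge\varphi$, we have $F(0,\cdot)\ge\rho*\varphi$. By \eqref{renew} and $0\le W_{j+1}-W_j\le1$, we have $F(m,\cdot)\le\rho*V(m,\cdot)+C$. Convolution with $\rho$ changes a $1$-Lipschitz function by at most $CL$. Therefore
\begin{equation}\label{avg}
w(m,x)\le\E W_{N(m)}(x)+CK
\end{equation}
with $K=L$. If $\varphi$ is convex, then $\rho*\varphi\ge\varphi$. Since $\E(N(m)+1)^{-1/2}\le C/\sqrt m$ by \eqref{renew}, Lemma \ref{convex} then gives \eqref{avg} with $K=1+\kappa L^2/\sqrt m$.

It remains to replace $N=N(m)$ by $m$. Let $p=\Prob(N\le m)$. When $N\le m$ we have $W_N\le W_m$. When $N>m$, Lemma \ref{embed} and \eqref{time} give
\[
W_N\le w(m,\cdot)+C\kappa\big(1+(N-m)/\sqrt m\big).
\]
Inserting these bounds into \eqref{avg} and using \eqref{renew},
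\[
w(m,x)\le pW_m(x)+(1-p)w(m,x)+C\kappa+CK .
\]
Since $p\ge c$, we conclude that $\Err\le C(\kappa+K)$.
\end{proof}

The order $\sqrt\delta$ for convex payoffs cannot be improved. For two experts and $\varphi=\max$ we have $u_\delta(0)=1/(2\sqrt{2\delta})$, while $U(0)=(1-\delta)/(2\sqrt{2\delta-\delta^2})$ by \cite{GPS}.

\section{Convex Symmetric Payoffs}\label{Sym}

\subsection{Smoothing by Groups}

Partition the experts into $d$ groups. Let $\zeta$ be a standard Gaussian vector in $\RR^n$. Let $\omega\in\RR^n$ be independent of $\zeta$ and constant on each group, its $d$ values being independent standard Gaussians. For $r,a>0$ put
\begin{equation}\label{Fdef}
F(x)=\E f(x+r\zeta+a\omega).
\end{equation}
The following consistency estimate involves $n$ only through $\kappa$.

\begin{lemma}\label{group}
Let $f\in\Pay$ be symmetric and satisfy $|\nabla f(x)-\nabla f(y)|_1\le\Lambda\|x-y\|$. Let $0<l\le b$, and suppose that $|x_i-x_j|\le b$ whenever $i$ and $j$ are in the same group. Then for $v\in\{0,1\}^n$,
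\[
\big|\partial_v^2F(x)-l^{-2}\Delta_{lv}F(x)\big|\le C\Big(\frac{\Lambda\kappa b}r+\frac{\kappa^2l}{r^2}+\frac{\Lambda l^2d}{a^2}\Big).
\]
\end{lemma}

\begin{proof}
The left side is at most $2\Lambda$, so we may assume $b\le r$. Write $v=\bar v+h$, where $\bar v$ is constant on each group and $h$ sums to zero on each group.

A shift by $\bar v$ is a shift of the $d$ values of $\omega$ by a vector of Euclidean length at most $\sqrt d/a$. Putting two derivatives on their density and two on $f$ gives $|\partial_{\bar v}^4F|\le C\Lambda d/a^2$. Hence
\begin{equation}\label{mean}
\theta^{-2}\Delta_{\theta\bar v}F(x)=\partial_{\bar v}^2F(x)+O(\Lambda l^2d/a^2)\qquad(0<\theta\le l).
\end{equation}

Next we show that $\partial_hF$ is nearly affine near $x$. Fix $y\in\RR^n$, condition on $\omega$, and let $p$ be the density of $Z=y+r\zeta+a\omega$. Let $i,j$ lie in one group, and let $p'$ be $p$ with the coordinates $i,j$ exchanged. Then
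\[
T_{ij}(y):=\frac{p-p'}{p+p'}(Z)=\tanh\frac{(y_i-y_j)(y_i-y_j+r\zeta_i-r\zeta_j)}{2r^2}.
\]
By symmetry, $\phi=\partial_if-\partial_jf$ is odd under the exchange. So is $(p-p')/(p+p')$. Therefore
\[
\E\phi(Z)=\tfrac12\int\phi\,(p-p')=\tfrac12\int\phi\,\frac{p-p'}{p+p'}\,(p+p')=\E[\phi(Z)T_{ij}(y)].
\]
For a group $I$ we have
\[
\sum_{i\in I}h_i\partial_iF=\frac1{2|I|}\sum_{i,j\in I}(v_i-v_j)(\partial_iF-\partial_jF).
\]
Since $T_{ij}=T_{ji}$, it follows that
\begin{equation}\label{swap}
\partial_hF(y)=\E\big[\nabla f(y+r\zeta+a\omega)\cdot\Xi(y)\big],\qquad
\Xi_i(y)=\frac1{|I|}\sum_{j\in I}(v_i-v_j)T_{ij}(y)\quad(i\in I).
\end{equation}
For $\|y-x\|\le2l$ and $\|z\|\le1$, the formula for $T_{ij}$ gives
\[
\|\Xi\|\le\frac{Cb(1+\|\zeta\|)}r,\qquad
\|\partial_z\Xi\|\le\frac{C(1+\|\zeta\|)}r,\qquad
\|\partial_z^2\Xi\|\le\frac{C(1+\|\zeta\|)^2}{r^2}.
\]
Take $y=x+z$ in \eqref{swap}, with $\|z\|\le2l$. Replacing $y$ by $x$ inside $\nabla f$ costs at most $C\Lambda\|z\|\kappa b/r$. Then expanding $\Xi$ to first order about $x$ costs at most $C\kappa^2\|z\|^2/r^2$, because $|\nabla f|_1\le1$. So there is a linear function $\ell$ with
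\[
\partial_hF(x+z)=\partial_hF(x)+\ell(z)+O(e\|z\|),\qquad e=\frac{\Lambda\kappa b}r+\frac{\kappa^2l}{r^2}.
\]
Consequently, for $0<\theta\le l$,
\begin{align*}
\Delta_{\theta v}F(x)-\Delta_{\theta\bar v}F(x)
&=\int_0^\theta\big[\partial_hF(x+\theta\bar v+sh)-\partial_hF(x-\theta\bar v-sh)\big]\,ds\\
&=\theta^2\ell(2\bar v+h)+O(e\theta^2).
\end{align*}
Divide by $\theta^2$, add \eqref{mean}, and compare $\theta=l$ with $\theta\to0$.
\end{proof}

\subsection{An Estimate with Logarithmic Dependence on $n$}

\begin{theorem}\label{sym}
Let $\varphi\in\Pay$ be convex and symmetric. In both games,
\[
|\Err(x)|\le C\kappa^5H^{3/8}
\]
whenever $\max_ix_i-\min_ix_i\le\kappa^2H^{9/16}$. If $\varphi(x)=\max_ix_i$, the bound holds for all $x\in\RR^n$.
\end{theorem}

\begin{proof}
By Theorem \ref{main} only the upper bound on $\Err$ is needed. Set
\[
l=\lceil H^{1/16}\rceil,\qquad a=H^{1/4},\qquad b_0=H^{5/16},\qquad r=H^{7/16},\qquad s_0=H^{7/8}.
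\]
For the finite horizon let $\Lambda=\Lambda(t)=\kappa^3(t+s_0)^{-1/2}$, $0\le t\le m$. For geometric stopping let $\Lambda=\kappa^3H^{-1/2}$. In both cases $\Lambda\ge cH^{-1/2}$.

\emph{Step 1: regularization.} Let $g=W_j$. Let $P_sg$ be the solution of \eqref{par} at time $s$ with initial data $g$, and put $\tilde g=\int_0^1P_sg\,ds$. This is a convex symmetric member of $\Pay$. By \eqref{crep}, Lemma \ref{convex}, and \eqref{super},
\[
0\le\tilde g-g\le\frac{C\kappa^3}{\sqrt{j+1}},\qquad
\tfrac12\partial_v^2\tilde g\le P_1g-g\le\frac{C\kappa^3}{\sqrt{j+1}} .
\]
As in \cite[Proposition 3.2]{CD3}, convexity turns this into a bound on the Hessian. Indeed, the Hessian of any mollification of $\tilde g$ is nonnegative and annihilates $\vec1$. The bound on its quadratic form therefore extends from $\{0,1\}^n$ to $\{\|z\|\le1/2\}$, and Cauchy--Schwarz gives
\[
|\nabla\tilde g(x)-\nabla\tilde g(y)|_1\le\frac{C\kappa^3}{\sqrt{j+1}}\|x-y\| .
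\]
The same statements hold for $g=U$, with $H$ in place of $j+1$.

\emph{Step 2: a difference inequality at scale $l$.} For the finite horizon, fix a smooth probability density $\chi$ supported in $[1,2]$, and put
\[
f^0(t,x)=\int\chi(s)W_{\lfloor t+ss_0\rfloor}(x)\,ds,\qquad
f(t,x)=\int\chi(s)\tilde W_{\lfloor t+ss_0\rfloor}(x)\,ds .
\]
Then $|f-f^0|\le C\Lambda$. Moving the time derivatives onto $\chi$, we see that $|f_t-f_t^0|\le C\Lambda/s_0$ and that $f^0_t$ is $C/s_0$-Lipschitz in $x$. By Lemma \ref{convex} we also have $|f^0_{tt}|\le C\Lambda/s_0$. Hence \eqref{fair} gives
\[
\tfrac12\Delta_vf^0(t,\cdot)\le f^0(t+1,\cdot)-f^0(t,\cdot)\le f_t^0(t,\cdot)+C\Lambda/s_0 .
\]
Using \eqref{tent} and then passing from $f^0$ to $f$,
\begin{equation}\label{lpar}
\frac{\Delta_{lv}f}{2l^2}\le f_t+C\Big(\frac\Lambda{l^2}+\frac\Lambda{s_0}+\frac l{s_0}\Big)\le f_t+C\Lambda H^{-1/8}.
\end{equation}
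For geometric stopping put $f=\tilde U$. From \eqref{Udiff} and \eqref{tent} we obtain in the same way
\begin{equation}\label{lell}
\frac{\Delta_{lv}f}{2l^2}\le\delta(f-\varphi)+C\Big(\frac\Lambda{l^2}+\delta\Lambda+\delta l\Big)\le\delta(f-\varphi)+C\Lambda H^{-1/8}.
\end{equation}
In both cases $f$ satisfies the hypotheses of Lemma \ref{group} with constant $C\Lambda$.

For any partition into groups, the function $F$ of \eqref{Fdef} also satisfies \eqref{lpar} or \eqref{lell}. For the latter we use that smoothing can only increase the convex function $\varphi$. Let $F^0=\E f(\cdot+r\zeta)$, which does not depend on the partition. Convexity and the gradient bound give
\begin{equation}\label{switch}
\varphi\le F^0\le f+C\Lambda\kappa^2r^2,\qquad F^0\le F\le F^0+C\Lambda\kappa^2a^2 .
\end{equation}

\emph{Step 3: regrouping along a controlled process.} Fix a controlled process $X$. Cut $[0,m]$, or $[0,\infty)$, into intervals $[t_j,t_{j+1}]$ with lengths between $b_0^2/2$ and $b_0^2$. At time $t_j$, group the coordinates of $x+X_{t_j}$ according to the interval $[ib_0,(i+1)b_0)$ in which they lie. On $[t_j,t_{j+1}]$ we use the function $F$ belonging to this partition.

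At a time $t$ in this interval, Lemma \ref{group} applies at $x+X_t$ with $b=b_0+2\|X_t-X_{t_j}\|$. By \eqref{mom} and the hypothesis on $x$,
\[
\E b\le C\kappa b_0,\qquad\E d\le C\kappa^2H^{1/4}\big(1+\sqrt{t/H}\big).
\]
Our parameters satisfy
\[
b_0/r=a^2/b_0^2=H^{-1/8},\qquad l^2H^{1/4}/a^2\le4H^{-1/8},\qquad l/r^2\le2H^{-13/16}.
\]
So the expected error in Lemma \ref{group} is at most
\[
e(t)=C\kappa^2H^{-1/8}\Lambda\big(1+\sqrt{t/H}\big),
\]
where $\Lambda$ means $\Lambda(m-t)$ in the finite horizon case. By \eqref{switch}, passing from $F^0$ to $F$ at time $t_j$ costs at most $C\int_{t_j}^{t_{j+1}}e(t)\,dt$, and passing back at time $t_{j+1}$ costs nothing.

For the finite horizon, apply It\^o's formula to $F(m-t,x+X_t)$ on each interval and add. We obtain
\[
\E\varphi(x+X_m)\le\E F^0(0,x+X_m)\le F^0(m,x)+C\int_0^me(t)\,dt\le F^0(m,x)+C\kappa^5H^{3/8}.
\]
By Lemma \ref{convex} and \eqref{switch},
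\[
F^0(m,x)\le W_m(x)+C\kappa s_0/\sqrt m+C\Lambda(m)\kappa^2r^2\le W_m(x)+C\kappa^5H^{3/8}.
\]
For geometric stopping, apply It\^o's formula to $e^{-\delta t}F(x+X_t)$ instead. Since $\delta b_0^2\le1$, this gives
\[
\E\int_0^\infty\delta e^{-\delta t}\varphi(x+X_t)\,dt\le F^0(x)+C\int_0^\infty e^{-\delta t}e(t)\,dt\le U(x)+C\kappa^5H^{3/8}.
\]
Taking the supremum over $X$ proves the first assertion.

\emph{Step 4: the classical payoff.} Let $R=\kappa^2H^{9/16}$ and $x_i'=\max\{x_i,\max_jx_j-R\}$. The first assertion applies at $x'$. For $\varphi=\max$ and every $y$,
\[
0\le\varphi(x'+y)-\varphi(x+y)\le(2\|y\|-R)_+\le8\|y\|^3/R^2 .
\]
By \eqref{drep}, \eqref{crep}, and \eqref{mom}, $|\Err(x)-\Err(x')|\le C\kappa^3H^{3/2}/R^2\le CH^{3/8}$.
\end{proof}

\section{Sharpness}\label{Ex}

We now construct payoffs for which the error has order $\sqrt n$. They reward the market for staying near a convex set that the continuous market can follow and the discrete one cannot.

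\subsection{A Set That Discrete Plays Cannot Follow}

Let $N$ be a large integer and $n_0=A_1N$, where $A_1$ is a large absolute integer. On $\RR^{n_0}$ we use the normalized inner product $\langle y,z\rangle=n_0^{-1}\sum_iy_iz_i$ and its norm $|y|$. We write $\bar y=\langle y,\vec1\rangle$ and $\tilde y=y-\bar y\vec1$. For $b\in\RR^N$ let $S_b=\sum_j\pm b_j$, with independent fair signs.

There is an $n_0\times N$ matrix $\Sigma$ with entries $\pm1$ such that, for all $b\in\RR^N$ and all intervals $I$,
\begin{equation}\label{matrix}
|\Sigma b|\le C|b|_2,\qquad
\Big|\frac{\#\{i:(\Sigma b)_i\in I\}}{n_0}-\Prob(S_b\in I)\Big|\le\frac1{32}.
\end{equation}
Indeed, for a matrix of independent signs the expected Euclidean operator norm is at most $C\sqrt{n_0}$. Half-spaces in $\RR^N$ have VC dimension $N+1$, so the expected supremum of the second quantity is at most $C\sqrt{N/n_0}$. See \cite[Theorems 4.4.5 and 8.3.23]{V}. Markov's inequality gives \eqref{matrix} once $A_1$ is large.

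With $\eta=1/2000$, define the symmetric compact convex set
\[
\mathcal C=\{\Sigma b:\ \|b\|\le\eta,\ \|\Sigma b\|\le\sqrt N\},\qquad\text{and let}\quad D(y)=\min_{p\in\mathcal C}|y-p|^2 .
\]
The next lemma rests on the fact that a linear form with small coefficients is far from every function with few values. The same fact underlies the $2/\pi$ theorem for Boolean functions \cite{KKMO}.

\begin{lemma}\label{far}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $Z_j$ be a martingale in $\RR^{n_0}$ with $Z_0=0$. Suppose each increment has its entries in $\{0,-q,1-q\}$ for some, possibly random, $q\in[0,1]$. Then $\E D(Z_j)\ge c_1\E|Z_j|^2$.
\end{lemma}

\begin{proof}
Let $\xi\in\{0,-q,1-q\}^{n_0}$, let $\|b\|\le2\eta$, and put $s=|b|_2$. We claim that $|\xi-\Sigma b|\ge cs$.

Suppose $0<s\le1/10$. The Paley--Zygmund inequality gives $\Prob(|S_b|\ge s/2)\ge3/16$, and Chebyshev's gives $\Prob(|S_b|>4s)\le1/16$. By \eqref{matrix}, each of the intervals $\pm[s/2,4s]$ contains at least a fraction $1/32$ of the entries of $\Sigma b$. Since $\max\{q,1-q\}\ge1/2$, one of these intervals is at distance at least $s/2$ from $\{0,-q,1-q\}$. The claim follows.

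Suppose $s>1/10$. By the Berry--Esseen theorem, the distribution function of $S_b/s$ is within $\sum_j|b_j|^3/s^3\le20\eta$ of the standard normal one. So $S_b$ lies within $s/10$ of any given point with probability at most $0.08+40\eta=0.1$. By \eqref{matrix}, at least half of the entries of $\Sigma b$ are at distance at least $s/10$ from $\{0,-q,1-q\}$. The claim follows again.

The claim gives $|\xi|\le|\xi-\Sigma b|+Cs\le C|\xi-\Sigma b|$. Thus, for an absolute $c_1\in(0,1]$,
\[
|\xi-p|^2\ge c_1|\xi|^2\qquad\text{for all }p\in\mathcal C-\mathcal C .
\]
Let $P$ be the projection onto $\mathcal C$, and take $p=P(y+\xi)-Py$. Convexity gives $\langle y-Py,p\rangle\le0$, so
\[
D(y+\xi)=|y-Py+\xi-p|^2\ge D(y)+2\langle y-Py,\xi\rangle+c_1|\xi|^2 .
\]
Sum this along the martingale and take expectations.
\end{proof}

For the continuous market we combine \v Sid\'ak's inequality with Gaussian concentration, as is done in discrepancy theory \cite{R}.

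\begin{lemma}\label{near}
There are absolute constants $\beta>0$ and $N_0$ with the following property. If $N\ge N_0$ and $0<t_*\le\beta N$, then some controlled process in $\RR^{n_0}$ satisfies
\[
\E\big[|\tilde X_{t_*}|^2-D(\tilde X_{t_*})\big]\ge\Big(1-\frac{c_1}4\Big)\frac{t_*}4 .
\]
\end{lemma}

\begin{proof}
Use the controls $v=(\vec1+\Sigma e_j)/2$, $j=1,\dots,N$, in turn, each for time $t_*/N$. Then
\[
\tilde X_{t_*}=\sigma\big(\Sigma G-\overline{\Sigma G}\,\vec1\big),\qquad\sigma^2=t_*/(4N),
\]
where $G$ is a standard Gaussian vector in $\RR^N$. We have $\E|\Sigma G|^2=N$. By \eqref{matrix} the linear form $b\mapsto\overline{\Sigma b}$ has norm at most $C$, so $\E(\overline{\Sigma G})^2\le C$.

Let $\mathcal D=\{b:\|b\|\le A_2,\ \|\Sigma b\|\le A_2\sqrt N\}$, an intersection of $N+n_0$ symmetric slabs. \v Sid\'ak's inequality \cite{Sidak} gives $\Prob(G\in\mathcal D)\ge\Prob(|G_1|\le A_2)^{N+n_0}$. Maurey's inequality \cite{Maurey} states that $\E\exp(\dist(G,\mathcal D)^2/4)\le1/\Prob(G\in\mathcal D)$, for the Euclidean distance. Hence
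\[
\E\dist(G,\mathcal D)^2\le\alpha N,\qquad\alpha=-4(1+A_1)\log\Prob(|G_1|\le A_2).
\]
Put $\beta=4\eta^2/A_2^2$. Then $\sigma A_2\le\eta$, so $\sigma\Sigma\mathcal D\subset\mathcal C$. By \eqref{matrix},
\[
\E D(\tilde X_{t_*})\le C\sigma^2(\alpha N+1),\qquad\E|\tilde X_{t_*}|^2\ge\sigma^2(N-C).
\]
Since $\alpha\to0$ as $A_2\to\infty$, the lemma follows when $A_2$ and $N_0$ are large.
\end{proof}

\subsection{The Examples}

\begin{theorem}\label{sharp}
In either game, for every $n\ge2$ and every horizon $H$, there are a symmetric $\varphi\in\Pay$ and a state $x$ with
\[
\Err(x)\ge c\sqrt{\min\{n,H\}} .
\]
If symmetry is not required, one can take $x=0$. Moreover, if $n\ge Cm$, there is a convex $\varphi\in\Pay$ with $w(m,0)-W_m(0)\ge c\sqrt m$.
\end{theorem}

\begin{proof}
We begin without symmetry. Suppose first that $\min\{n,H\}$ is below an absolute constant. Take
\[
\varphi(x)=\tfrac12\big(x_1+x_2+\dist(x_1-x_2,\mathbb Z)\big).
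\]
Along a play from $0$ the difference of the first two coordinates is an integer, so $W_m(0)=U(0)=0$. The control $v=e_1$, used for one unit of time, shows that $w(m,0)$ and $u_\delta(0)$ are at least $c$.

Otherwise let $N=\lfloor c_2\min\{n,H\}\rfloor\ge N_0$, where $c_2\le1/A_1$ is a small absolute constant. The payoff will depend only on the first $n_0$ coordinates, so we work in $\RR^{n_0}$. Let $R=36\sqrt N/c_1$, let $\pi(s)=s^2-(|s|-R)_+^2$, and put
\[
\Gamma(y)=|y|^2-D(y)=\max_{p\in\mathcal C}\big(2\langle p,y\rangle-|p|^2\big),\qquad
\Pi(y)=\frac1{n_0}\sum_i\pi(y_i).
\]
Both functions are convex and nonnegative, and $\Pi(y)\le|y|^2$. They satisfy $|\partial_i\Gamma|\le2\sqrt N/n_0$ and $|\partial_i\Pi|\le2R/n_0$. It follows that
\[
\varphi(x)=\bar x+\frac1{8R}\Big[\Gamma(\tilde x)-\Big(1-\frac{c_1}2\Big)\Pi(\tilde x)\Big]
\]
is nondecreasing in each variable. It has the translation property, and $\varphi(0)=0$.

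\emph{The discrete market gains nothing.} Let $Y$ be a play. Then $\tilde Y$ is a martingale with increments $v-\bar v\vec1$. Let $Z$ be obtained by stopping each coordinate of $\tilde Y$ when its absolute value first reaches or exceeds $R/2$. Lemma \ref{far} applies to $Z$, and $\|Z_j\|\le R$. Fix $j$ and write $y=\tilde Y_j$, $z=Z_j$. Optional stopping and convexity give $\E z_i^2=\E\pi(z_i)\le\E\pi(y_i)$. Hence
\[
\E\Gamma(z)\le(1-c_1)\E|z|^2\le(1-c_1)\E\Pi(y).
\]
If $y_i\ne z_i$ then $|z_i|\ge R/2$. Since $|s|\le R+\pi(s)/R$, we have in all cases
\[
|y_i-z_i|\le\big(\pi(y_i)+8z_i^2\big)/R .
\]
Therefore $\E[\Gamma(y)-\Gamma(z)]\le(18\sqrt N/R)\,\E\Pi(y)=\frac{c_1}2\E\Pi(y)$. Adding the two estimates gives $\E\varphi(Y_j)\le0$ for every $j$. By \eqref{drep}, $W_m(0)=U(0)=0$.

\emph{The continuous market gains $c\sqrt N$.} Use the control of Lemma \ref{near} until time $t_*=\beta N$, and $v=0$ afterwards. Since $|v-\bar v\vec1|^2\le1/4$, we have $\E\Pi(\tilde X_t)\le\E|\tilde X_t|^2\le t_*/4$ for all $t$. Thus
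\[
8R\,\E\varphi(X_t)\ge\frac{c_1t_*}{16}\quad(t\ge t_*),\qquad
8R\,\E\varphi(X_t)\ge-\frac{t_*}4\quad(t<t_*).
\]
As $t_*\le\beta c_2H$, \eqref{crep} gives $\Err(0)\ge ct_*/R\ge c\sqrt N$ in both games, provided $c_2$ is small.

\emph{Symmetry.} Let $\varphi$ be either of the payoffs above, regarded as a function on $\RR^n$. Let $x^\downarrow$ be the decreasing rearrangement of $x$, and let $x^0=K(n,n-1,\dots,1)$. The function $\varphi^s(x)=\varphi(x^\downarrow-x^0)$ is symmetric and belongs to $\Pay$. The values $\varphi^s(x^0+y)$ and $\varphi(y)$ agree when $\|y\|\le K/2$, and they always differ by at most $2\|y\|$. By \eqref{mom}, the error for $\varphi^s$ at $x^0$ tends to the error for $\varphi$ at $0$ as $K\to\infty$.

\emph{Convexity.} Now take $N=\max\{N_0,\lceil m/\beta\rceil\}$, so that $n_0\le Cm$, and let $\varphi(x)=\bar x+\Gamma(\tilde x)/(8R)$. Lemma \ref{far}, applied to $\tilde Y$ itself, and Lemma \ref{near}, with $t_*=m$, give
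\[
8R\,W_m(0)\le(1-c_1)\frac m4,\qquad8R\,w(m,0)\ge\Big(1-\frac{c_1}4\Big)\frac m4 .
\]
Since $R\le C\sqrt m$, the last assertion follows.
\end{proof}

In particular, neither convexity nor symmetry alone gives an error bound that is uniform in the state and has the form in Theorem \ref{sym}.

\subsection{Consequences for the Scaled Games}

Let $E(n,\varepsilon)$ be the supremum of the absolute error of a scaled game of \cite{DK}, over their payoffs and over all states. The game may have geometric stopping, or a finite horizon with one unit of time remaining. By Subsection \ref{scaled}, \eqref{trivial}, and Theorems \ref{main} and \ref{sharp},
\[
c\min\{1,\varepsilon\sqrt n\}\ \le\ E(n,\varepsilon)\ \le\
C\min\Big\{\sqrt{\log n},\ \ \varepsilon\sqrt{n\log n\,\log(2/\varepsilon)},\ \ \varepsilon n\log^2n\Big\}.
\]
So the convergence theorem of \cite{DK} holds uniformly over payoffs and states when $n=o(\varepsilon^{-2}/\log^2(1/\varepsilon))$, and it fails to hold uniformly unless $n=o(\varepsilon^{-2})$.

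For the classical payoff, write $C_n=w(1,0)$, so that $w(m,0)=C_n\sqrt m$. Theorems \ref{main} and \ref{sym} locate the minimax regret for all $n\ge2$ and $m\ge1$:
\[
-C\sqrt{\log n}\ \le\ C_n\sqrt m-W_m(0)\ \le\
C\sqrt{\log n}\,\min\Big\{m^{3/8}\log^2n,\ \ 1+\frac{n\log n\,\log(2m)}{\sqrt m}\Big\}.
\]
We do not claim that this last estimate is optimal, and we do not know whether the logarithms in the upper bound for $E(n,\varepsilon)$ are needed.

\end{document}
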